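# A Two-Thirds Power Law for Approximating the Fisher Information Ratio in Batch Mode Active Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Hoi, Jin, Zhu and Lyu (2006) select a batch of $k$ examples by minimizing a Fisher information ratio with smoothing parameter $\delta$. Their $1-1/e$ guarantee concerns a submodular surrogate. We determine how well the ratio itself can be minimized. For examples in the unit ball of $\mathbb R^d$, put $\rho=1/(4k\delta)$. The best previous guarantee that holds for all batch sizes is linear in $\rho$. We give a deterministic polynomial-time algorithm with factor $O((1+\rho)^{2/3})$, and we prove that improving it by more than an absolute constant is NP-hard for every sufficiently large fixed $\rho$. More precisely, if $d=(1+\tau)k$ with $\tau\in[\rho^{-1/2},1]$ fixed, the optimal factor is $\Theta(\min\{\rho\tau,\sqrt{\rho/\tau}\})$ unless P = NP. Batch selection is therefore hardest when the dimension slightly exceeds the batch size. When $\delta$ is unrestricted, factor $O(k^2)$ is attainable, while $k^{3/2-\varepsilon}$ is not unless NP ⊆ BPP.

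## 1. Introduction

A batch mode active learner must commit to several examples before seeing any of their labels. Hoi et al. (2006) score a batch $S$ by $\operatorname{tr}(I_q(S)^{-1}I_p)$, where $I_q(S)$ and $I_p$ are the smoothed Fisher information matrices of the batch and of the pool. They replace this objective by a submodular function and maximize the replacement greedily. This leaves open how much the replacement loses, and how much of that loss any efficient method could recover.

A natural parameter for both questions is $\rho=1/(4k\delta)$. For examples in the unit ball, it bounds the information in one selected example relative to the smoothing term. We show that the submodular greedy algorithm can lose a factor $\Omega(\rho)$. Running greedy on the exact objective gives the guarantee $\rho+O(1)$ (Mussmann, 2026).

The latter guarantee holds with any positive definite matrix in place of $I_p$. The objective of Hoi et al. has more structure: *the target $I_p$ is generated by the pool from which the batch is drawn, and it is smoothed by the same $\delta$.* We show that with this structure the optimal polynomial-time factor is $\Theta(\rho^{2/3})$, for large fixed $\rho$ and assuming P ≠ NP.

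The exponent comes from two competing strategies. One rounds an optimized fractional batch, and works well when $d$ exceeds $k$ by little. The other rounds the uniform fractional batch, and works well when the excess is larger. Their guarantees meet at $d-k\approx k\rho^{-1/3}$. Our lower bound shows that the better of the two is optimal up to a constant throughout the range $k\rho^{-1/2}\le d-k\le k$.

Section 2 discusses earlier work. Section 3 defines the problem and states the results. Section 4 gives the algorithm, and Section 5 proves the lower bounds. Section 6 concludes. Supporting proofs are in the Appendix.

## 2. Related Work

The Fisher information ratio was proposed for active learning by Zhang and Oles (2000), and Chaudhuri et al. (2015) gave it a finite-sample justification. Later batch methods based on it include those of Ash et al. (2021) and Chen and Biros (2023). Minimizing it is a form of regularized experimental design, for which there are two main groups of algorithms.

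The first group rounds a convex relaxation. Factor $1+\varepsilon$ is attainable when $k$ is sufficiently large compared with the dimension (Allen-Zhu et al., 2021; Tantipongpipat, 2020; Chen & Biros, 2023) or with an effective dimension (Dereziński, Liang & Mahoney, 2020). Our rounding uses the regularized determinantal distribution of the last paper and its moment identities. Their guarantee requires $k$ to be at least four times the effective dimension. Ours has no such condition. The derandomization is the method of conditional expectations, as used for volume sampling by Deshpande and Rademacher (2010).

The second group is greedy. Bian et al. (2017) and Chamon and Ribeiro (2017) bound the *reduction* in the objective, which does not give a multiplicative bound on the objective itself. Mussmann (2026) gives such a bound, equal to $\rho+1.582$ in our notation, and shows that linear dependence is necessary for greedy in general Bayesian design. To our knowledge, this is the best previous bound in terms of $\rho$ for the present problem.

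On the hardness side, Nikolov et al. (2022) show that unregularized A-optimal design with $k=d$ is NP-hard to approximate within some constant, and they give a $d$-approximation. Bansal and Xu (2026) prove much stronger hardness under partition constraints. Our lower bounds use only a cardinality constraint, with the target tied to the pool. Peaks in an approximation factor were found earlier for column subset selection by Dereziński, Khanna and Mahoney (2020). Their benchmark is the best low-rank approximation, whereas our peak is a computational threshold measured against the best subset.

## 3. A Framework for Approximating the Fisher Information Ratio

The pool consists of $\mathbf x_1,\dots,\mathbf x_n\in\mathbb R^d$ with $\|\mathbf x_i\|\le1$. The current logistic model $\hat\alpha$ gives class probabilities $\pi(\mathbf x_i)$ and weights $w_i=\pi(\mathbf x_i)(1-\pi(\mathbf x_i))\le1/4$. The examples, the weights and $\delta>0$ are supplied as rational numbers. Define

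$$
I_p=\delta I+\frac1n\sum_{i=1}^n w_i\mathbf x_i\mathbf x_i^\top,\qquad
I_q(S)=\delta I+\frac1k\sum_{i\in S}w_i\mathbf x_i\mathbf x_i^\top .
$$

Problem (4) of Hoi et al. (2006) is

$$
\mathrm{OPT}=\min_{|S|=k}\Phi(S),\qquad \Phi(S)=\operatorname{tr}\big(I_q(S)^{-1}I_p\big). \tag{1}
$$

Throughout,

$$
\rho=\frac1{4k\delta},\qquad R=1+\rho,\qquad \tau=\max\{0,\ d/k-1\}.
$$

**Theorem 1.** *A deterministic polynomial-time algorithm finds a batch $S$ of size $k$ with*

$$
\frac{\Phi(S)}{\mathrm{OPT}}\le\min\Big\{16\sqrt{2R}+32R\tau,\ \ 16+40\sqrt{R/\tau},\ \ 40k^2\Big\},
$$

*where the middle term is omitted if $\tau=0$. In particular, $\Phi(S)\le56R^{2/3}\,\mathrm{OPT}$.*

**Theorem 2.** *There are absolute constants $c,\rho_0>0$ with the following property. Fix rationals $\rho\ge\rho_0$ and $\tau\in[\rho^{-1/2},1]$. On instances with these values of $\rho$ and $\tau$, it is NP-hard to approximate (1) within*

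$$
c\,\min\big\{\rho\tau,\ \sqrt{\rho/\tau}\big\},
$$

*even when $\hat\alpha=0$. Taking $\tau\in[\rho^{-1/3},2\rho^{-1/3}]$ gives hardness $\Omega(\rho^{2/3})$.*

The two theorems match up to an absolute constant over the whole range of Theorem 2. With randomized reductions, $\rho$ may also grow with the batch size.

**Theorem 3.** *Assume NP ⊄ BPP.*

1. *There is an absolute $c>0$ such that, for every fixed rational $\gamma\in(0,3/2)$, no polynomial-time algorithm attains factor $c\rho^{2/3}$ on instances with $\rho=\Theta(k^\gamma)$.*
2. *For every $\varepsilon>0$, no polynomial-time algorithm attains factor $k^{3/2-\varepsilon}$ when $\delta$ is unrestricted.*

The original algorithm can be far from these limits.

**Proposition 4.** *There is an absolute $\delta_0>0$ such that, for every $\delta\le\delta_0$ and every $k$ divisible by 3, the greedy algorithm of Hoi et al. returns a batch with $\Phi(S)\ge(\rho/18)\,\mathrm{OPT}$ on some pool of real unit vectors with $d=k$.*

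The example is given in the Appendix. For $d=k$, Theorem 1 guarantees $O(\sqrt R)$.

For the proofs, put $\mathbf v_i=\sqrt{w_i/(k\delta)}\,\mathbf x_i$. Then $\|\mathbf v_i\|^2\le\rho$, and each $\mathbf v_i\mathbf v_i^\top$ is rational. A *design* is a vector $a\in[0,1]^n$ with $\sum_i a_i=k$. Its matrix $X(a)=\sum_i a_i\mathbf v_i\mathbf v_i^\top$ has trace at most $k\rho$. Let $X_0$ be the matrix of the uniform design $a_i=k/n$. Then

$$
\Phi(S)=\operatorname{tr}(A_S^{-1}M),\qquad A_S=I+\sum_{i\in S}\mathbf v_i\mathbf v_i^\top,\qquad M=I+X_0. \tag{2}
$$

We use (2) for sets of any size. Adding examples never increases it. Since $V^\top(I+VV^\top)^{-1}V\preceq I$ for every matrix $V$, we also have

$$
\mathbf y=\sum_{i\in S}c_i\mathbf v_i\quad\Longrightarrow\quad \mathbf y^\top A_S^{-1}\mathbf y\le\sum_{i\in S}c_i^2. \tag{3}
$$

## 4. An Efficient Algorithm for Batch Selection

Call $\lambda\ge1$ *admissible* for a design with matrix $X$ if

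$$
\frac k\lambda+\operatorname{tr}\big(X(X+\lambda I)^{-1}\big)\le k+\frac12. \tag{4}
$$

The left side decreases in $\lambda$ and is at most $kR/\lambda$. Hence every $\lambda\ge R$ is admissible. The following lemma is proved in the Appendix.

**Lemma 5.** *There is a deterministic polynomial-time procedure* Round *that turns a rational design with matrix $X$ into a batch $S$ of size $k$ such that, for every admissible $\lambda$,*

$$
\Phi(S)\le8\operatorname{tr}\big((I+X/\lambda)^{-1}M\big).
$$

The algorithm applies this procedure twice.

> - **Compute** a design $a^*$ with $\operatorname{tr}\big((I+X(a^*))^{-1}M\big)\le2\,\mathrm{OPT}$.
> - **Set** $S_1=\mathrm{Round}(a^*)$ and $S_2=\mathrm{Round}(k/n,\dots,k/n)$.
> - **Return** the batch with the smaller value of $\Phi$.
>
> *Figure 1.* The algorithm of Theorem 1.

The first step is a convex minimization over designs, with optimum at most OPT. Since $\mathrm{OPT}\ge1/(1+k\rho)$, the ellipsoid method reaches the required accuracy in polynomial time.

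**Proof of Theorem 1.** *The batch $S_1$.* Let $X=X(a^*)$. Because $I+X/\lambda\succeq(I+X)/\lambda$, Lemma 5 gives $\Phi(S_1)\le16\lambda\,\mathrm{OPT}$ for every admissible $\lambda$.

By concavity, the largest $\min\{k,d\}$ eigenvalues of $X$ contribute at most $k\rho/(\rho+\lambda)$ to the trace in (4). The others contribute at most $k\tau$. So $\lambda$ is admissible whenever

$$
\frac1\lambda+\tau\le\frac{\lambda}{\rho+\lambda}.
$$

Take $\lambda=\sqrt{2R}+2R\tau$. If $\lambda\ge R$, it is already admissible. Otherwise

$$
\frac\lambda{\rho+\lambda}\ge\frac\lambda{2R}=\frac1{\sqrt{2R}}+\tau\ge\frac1\lambda+\tau .
$$

This proves the first bound. If $d\le k$, then $\lambda=2k$ is admissible too, which gives factor $32k\le40k^2$.

*The batch $S_2$.* Now assume $d>k$. Let $\xi_1\ge\dots\ge\xi_d$ be the eigenvalues of $X_0$, and set

$$
\sigma=\frac1k\sum_{i\le k}\sqrt{1+\xi_i},\qquad t=\frac1k\sum_{i>k}\xi_i,\qquad \omega=\frac{\mathrm{OPT}}k .
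$$

Jensen's inequality gives $1\le\sigma\le\sqrt R$.

For an optimal batch, let $\beta_1\ge\dots\ge\beta_d$ be the eigenvalues of $A_S$. Then $\beta_i=1$ for $i>k$, and $\sum_{i\le k}\beta_i\le kR$. The trace of a product of positive definite matrices is at least the sum of products of their oppositely ordered eigenvalues. Thus $\mathrm{OPT}\ge\sum_i(1+\xi_i)/\beta_i$. Cauchy–Schwarz on the first $k$ terms yields

$$
\omega\ge\sigma^2/R+\tau+t. \tag{5}
$$

For every $\lambda\ge1$, it follows that

$$
\operatorname{tr}\big((I+X_0/\lambda)^{-1}M\big)=\sum_i\frac{\lambda(1+\xi_i)}{\lambda+\xi_i}\le k\lambda+\sum_{i>k}(1+\xi_i)\le k\lambda+\mathrm{OPT}. \tag{6}
$$

It remains to find a small admissible $\lambda$. By convexity,

$$
\frac1k\sum_{i\le k}\frac\lambda{\lambda+\xi_i}\ge\frac1k\sum_{i\le k}\frac{\lambda}{(\sqrt{1+\xi_i}+\sqrt\lambda)^2}\ge\frac\lambda{(\sigma+\sqrt\lambda)^2}.
$$

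The left side of (4), divided by $k$, is therefore at most

$$
1+\frac{1+t}\lambda-\frac\lambda{(\sigma+\sqrt\lambda)^2}.
$$

So $\lambda$ is admissible if $\sqrt{1+t}\,(\sigma+\sqrt\lambda)\le\lambda$. This holds for $\lambda=1+t+2\sigma\sqrt{1+t}$, because $\sqrt{(1+t)\lambda}\le(1+t+\lambda)/2$. By (5) and $1\le\sigma\le\sqrt R$,

$$
\lambda\le t+3\sigma+2\sigma\sqrt t\le\omega+5\sqrt{R\omega}.
$$

Lemma 5 and (6) give $\Phi(S_2)/\mathrm{OPT}\le16+40\sqrt{R/\omega}$. Since $\omega\ge\tau$, the second bound follows.

The value $\lambda=2k(1+t)$ is also admissible, as the left side of (4) is at most $k+k(1+t)/\lambda$. By (5), $\mathrm{OPT}\ge d-k\ge1$ and $\mathrm{OPT}\ge kt$. Hence (6) gives factor $8(2k^2+2k+1)\le40k^2$.

Finally, use the first bound when $\tau\le R^{-1/3}$ and the second otherwise. In either case the factor is at most $56R^{2/3}$. ∎

**Remark.** The two special features of (1) play different roles.

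- Smoothing $I_p$ makes every batch pay at least $d-k$. This is the term $\tau$ in (5).
- Generating $I_p$ from the pool provides a feasible design whose matrix is $M-I$. This gives (6), however ill-conditioned $M$ may be.

## 5. Hardness Results

We reduce from vertex cover in cubic graphs, which has a constant hardness gap (Alimonti & Kann, 2000; Chlebík & Chlebíková, 2006). Specifically, there is a rational constant $\eta\in(0,1/6)$ for which the following is NP-hard. Given a cubic graph $(V,E)$ with $r$ vertices and an integer $h\le r$, distinguish between:

- **Yes:** some vertex cover has size $h$.
- **No:** every vertex cover has size at least $h+6\eta r$.

Here $|E|=3r/2$. By taking disjoint copies, we may assume that $r$ is large.

Each edge will own a block of coordinates. A batch can learn this block through long examples, but doing so brings in extra coordinates owned by an endpoint. It can avoid those coordinates by using short examples, but every nearly square set of these is badly conditioned.

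### 5.1. Hard Instances

The short examples come from the next lemma, which is proved in the Appendix from a theorem of Szarek (1991).

**Lemma 6.** *There is a constant $C\ge1$, depending only on $\eta$, with the following property. Let $N,L,j$ be positive integers with $L\ge200N^2$ and $C\sqrt{N\ln L}\le j\le\eta N/2$. With probability at least $3/4$, independent standard Gaussian vectors $\mathbf g_1,\dots,\mathbf g_L\in\mathbb R^N$ satisfy the following, even after each is moved by any distance up to $1/(10N)$:*

- *(F1) $\|\mathbf g_l\|^2\le4N$ for all $l$.*
- *(F2) $\frac12I\preceq\frac1L\sum_l\mathbf g_l\mathbf g_l^\top\preceq2I$.*
- *(F3) For all $F\subseteq[N]$ and $J\subseteq[L]$ with $|J|=|F|\ge\eta N$, the principal submatrix on $F$ of $\sum_{l\in J}\mathbf g_l\mathbf g_l^\top$ has at least $j$ eigenvalues that are at most $Cj^2/N$.*

The construction has positive integer parameters $m,b$ and rational parameters $1\le\mu\le\rho$, with $\rho\ge200$. Set

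$$
N=mb,\qquad L=\lceil\rho\rceil N^2,\qquad j=\Big\lceil\max\big\{2b/\eta,\ C\sqrt{N\ln L}\big\}\Big\rceil ,
$$

and assume $j\le\eta N/2$.

Take distinct standard basis vectors $\mathbf z_{u,s}$ and $\mathbf y_{e,s,i}$ for $u\in V$, $e\in E$, $s\in[b]$ and $i\in[m]$. The dimension $d$ can be any integer at least $|E|N+rb$, and any further coordinates are unused. Let $W_e\cong\mathbb R^N$ be spanned by the vectors $\mathbf y_{e,s,i}$. Let $\Pi$ be the orthogonal projection onto $W=\bigoplus_eW_e$. The pool has three kinds of examples:

- **Anchors** $\mathbf z_{u,s}$, for all $u,s$.
- **Links** $\frac12(\mathbf y_{e,s,i}+\mathbf z_{u,s})$, for all $e,s,i$ and both endpoints $u$ of $e$.
- **Bulk examples** $\sqrt{\mu/(4\rho N)}\,\mathbf g_l$ for $l\in[L]$, with one copy in each $W_e$.

The vectors $\mathbf g_l$ satisfy (F1)–(F3), and we use the permitted perturbation to make the bulk examples rational. All examples lie in the unit ball. Put

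$$
k=|E|N+hb,\qquad \delta=\frac1{4k\rho},\qquad \hat\alpha=0 .
$$

Every weight is $1/4$, so $\mathbf v_i=\sqrt\rho\,\mathbf x_i$.

There are at most $3|E|N$ anchors and links. Consequently

$$
|E|L\le n\le2|E|L,\qquad |E|N\le k\le2|E|N,\qquad rb\le|E|b\le k/m .
$$

Split $X_0=X'+X''$, where $X'$ is the contribution of the bulk examples. On each $W_e$, the matrix $X'$ equals $\frac{kL}{nN}\cdot\frac\mu4\cdot\frac1L\sum_l\mathbf g_l\mathbf g_l^\top$. Thus (F2) and the choice of $L$ give

$$
\frac\mu{16}\Pi\preceq X'\preceq\mu\Pi,\qquad
\operatorname{tr}X''\le\frac{2N}L\cdot3|E|N\rho\le6|E|\le\frac{6k}m. \tag{7}
$$

### 5.2. Evaluation of the Two Cases

**Lemma 7.** *In the Yes case, $\mathrm{OPT}\le k\,(\tau+7/m+10\mu/\rho)$.*

**Proof.** Take a cover of size $h$ and select its $hb$ anchors. For each edge, select the $N$ links to one endpoint in the cover. This batch has size $k$.

Each $\mathbf y_{e,s,i}$ is twice a selected link minus a selected anchor. By (3), $\mathbf y_{e,s,i}^\top A_S^{-1}\mathbf y_{e,s,i}\le5/\rho$, so $\operatorname{tr}(A_S^{-1}\Pi)\le5k/\rho$. Using (7) and $A_S^{-1}\preceq I$,

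$$
\Phi(S)\le(d-|E|N)+(1+\mu)\frac{5k}\rho+\frac{6k}m .
$$

The claim follows from $\mu\ge1$ and $d-|E|N=k\tau+hb\le k\tau+k/m$. ∎

**Lemma 8.** *In the No case, $\mathrm{OPT}\ge c_0k\min\{\mu/m,\ N/j\}$ for an absolute constant $c_0>0$.*

**Proof.** Let $S$ be any batch. By (7),

$$
\Phi(S)\ge\frac\mu{16}\operatorname{tr}(A_S^{-1}\Pi). \tag{8}
$$

Let $P$ be the set of pairs $(u,s)$ such that $\mathbf z_{u,s}$ appears in a selected anchor or link.

*Case 1: $|P|\ge(h+3\eta r)b$.* All selected examples lie in the span of $W$ and the vectors $\mathbf z_{u,s}$ with $(u,s)\in P$. This space has dimension at least $k+3\eta rb$. It therefore contains a subspace $K$ of dimension at least $3\eta rb$ that is orthogonal to the batch.

Let $\phi\in K$ and $(u,s)\in P$. If the anchor $\mathbf z_{u,s}$ is selected, then $\phi^\top\mathbf z_{u,s}=0$. Otherwise a selected link gives $\phi^\top\mathbf z_{u,s}=-\phi^\top\mathbf y_{e,s,i}$ for some edge $e$ at $u$ and some $i$. Each $\mathbf y_{e,s,i}$ arises in this way for at most two pairs. Hence $\|\phi\|^2\le3\|\Pi\phi\|^2$.

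The matrix $A_S$ is the identity on $K$, so $A_S^{-1}$ dominates the projection onto $K$. Summing over an orthonormal basis of $K$ gives

$$
\operatorname{tr}(A_S^{-1}\Pi)\ge\eta rb. \tag{9}
$$

*Case 2: $|P|<(h+3\eta r)b$.* Let $P_s=\{u:(u,s)\in P\}$. This set leaves at least $h+6\eta r-|P_s|$ edges uncovered, since adding one endpoint of each uncovered edge produces a cover. Summing over $s$, there are at least $3\eta rb$ pairs $(e,s)$ such that $P_s$ does not cover $e$.

Let $F_e$ be the set of coordinates of $W_e$ that appear in no selected link. Each uncovered pair contributes $m$ such coordinates, so $\sum_e|F_e|\ge3\eta rN$. Call $e$ *exposed* if $|F_e|\ge\eta N$. The other edges contribute at most $\frac32\eta rN$ to the sum. Hence at least $\frac32\eta r$ edges are exposed.

Let $n_e$ be the number of selected bulk examples in $W_e$. At least $\sum_e(N-|F_e|)$ links are selected, so the budget implies

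$$
\sum_e(|F_e|-n_e)\ge-hb\ge-rb. \tag{10}
$$

Selected anchors and links vanish on $F=\bigcup_eF_e$. The principal submatrix $(A_S)_{FF}$ is therefore block diagonal with blocks $I+\Gamma_e$. Here $\Gamma_e$ is $\mu/(4N)$ times a sum of $n_e$ distinct terms $\mathbf g_l\mathbf g_l^\top$, restricted to $F_e$.

Let $\nu_e$ count the eigenvalues of $\Gamma_e$ that are at most $\theta=C\mu j^2/N^2$. We have three bounds.

- For every edge, $\nu_e\ge\max\{0,|F_e|-n_e\}$, by rank.
- If $e$ is exposed and $n_e\le|F_e|$, then $\nu_e\ge j$. Indeed, adding terms until there are $|F_e|$ can only raise the eigenvalues, and (F3) then applies.
- If $e$ is exposed and $n_e>|F_e|$, then $\nu_e\ge j-(n_e-|F_e|)$, by (F3) and interlacing for rank-one updates.

Thus $2\nu_e\ge j+|F_e|-n_e$ for exposed edges, and $2\nu_e\ge|F_e|-n_e$ for the others. By (10) and $b\le\eta j/2$,

$$
2\sum_e\nu_e\ge\tfrac32\eta rj-rb\ge\eta rj .
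$$

The Schur complement formula gives $(A_S^{-1})_{FF}\succeq((A_S)_{FF})^{-1}$. Therefore

$$
\operatorname{tr}(A_S^{-1}\Pi)\ge\frac{\sum_e\nu_e}{1+\theta}\ge\frac{\eta rj}{2(1+C\mu j^2/N^2)}. \tag{11}
$$

Combining (8) with (9) or (11) shows that $\Phi(S)$ is at least an absolute constant times $r\min\{\mu b,\mu j,N^2/j\}$. Since $j\ge b$ and $r\ge k/(3N)$, the lemma follows. ∎

### 5.3. Resulting Lower Bounds

**Proof of Theorem 2.** Given $\rho$ and $\tau$, choose

$$
\mu=\rho\tau,\qquad m=\big\lceil\max\{1/\tau,\sqrt\mu\}\big\rceil .
$$

Then $1\le\mu\le\rho$ and $m^3\ge\mu/\tau=\rho$. Let $b$ be a multiple of the denominator of $\tau$, large enough that $C\sqrt{N\ln L}\le2b/\eta$. This is possible because the left side is $O(\sqrt{b\ln b})$ for fixed $\rho$ and $\tau$.

Now $j\le3b/\eta$. The requirement $j\le\eta N/2$ holds once $m\ge6/\eta^2$, which a large enough $\rho_0$ ensures. Since $b$ divides $k$, the number $d=(1+\tau)k$ is an integer. It is a valid dimension, because $d\ge k+k/m\ge|E|N+rb$.

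The bulk vectors depend only on $\rho$ and $\tau$. Fixing one valid choice makes the reduction deterministic and polynomial.

In the Yes case, Lemma 7 gives $\mathrm{OPT}\le18\tau k$. In the No case, $N/j\ge\eta m/3\ge\eta\mu/(3m)$, so Lemma 8 gives $\mathrm{OPT}=\Omega(k\mu/m)$. The gap is

$$
\Omega\Big(\frac{\mu}{m\tau}\Big)=\Omega\Big(\frac\rho m\Big)=\Omega\Big(\min\big\{\rho\tau,\sqrt{\rho/\tau}\big\}\Big),
$$

with absolute implied constants. ∎

**Proof of Theorem 3.** In both parts take $\rho=m^3$ and $\mu=m^2$, where $m$ grows polynomially with $r$. The reduction samples the bulk vectors to the precision allowed by Lemma 6. It runs in polynomial time and succeeds with probability at least $2/3$. In both parts $\tau\le1/m$, so the Yes value is at most $18k/m$.

For part 1, take $b=m\lceil\ln m\rceil$ and $d=(1+1/m)k$. Then $\ln L=O(\ln m)$ and $j=\Theta(b)=o(N)$. The No value is $\Omega(km)$, and the gap is $\Omega(m^2)=\Omega(\rho^{2/3})$. Let $m\ge2$ be the least integer with $m^3\ge(rm^2\lceil\ln m\rceil)^\gamma$. It is polynomial in $r$ because $\gamma<3/2$. Its minimality and $k=\Theta(rm^2\ln m)$ give $\rho=\Theta(k^\gamma)$.

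For part 2, we may assume $\varepsilon<1$. Take $b=1$ and $d=|E|N+r$. Then $N=m$ and $j=\Theta(\sqrt{m\ln m})=o(N)$. The No value is $\Omega(k\sqrt{m/\ln m})$, and the gap is $\Omega(m^{3/2}/\sqrt{\ln m})$. With $m=r^{\lceil3/\varepsilon\rceil}$ we have $k\le3m^{1+\varepsilon/3}$. Hence $k^{3/2-\varepsilon}=O(m^{3/2-\varepsilon/2})$, which is below the gap for large $r$. ∎

**Remark.** Hoi et al. normalize examples to unit length when deriving their surrogate. A short example corresponds to a unit example on which the model is confident. Given $\mathbf x\ne0$, choose $a\ge0$ with $\cosh(a/2)=1/\|\mathbf x\|$. For large $H$, replace $\mathbf x$ by the unit vector

$$
\Big(\sqrt{1-a^2/H^2}\ \mathbf x/\|\mathbf x\|,\ \ a/H\Big)\in\mathbb R^{d+1},
$$

and take $\hat\alpha=(0,\dots,0,H)$. The new weight is $\|\mathbf x\|^2/4$. As $H\to\infty$, the objective of every batch tends to $\Phi(S)+1$, so the gaps above survive normalization up to a constant.

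## 6. Conclusion

For examples in the unit ball and large fixed $\rho=1/(4k\delta)$, the optimal polynomial-time factor for the smoothed Fisher information ratio is $\Theta(\rho^{2/3})$, unless P = NP. The linear loss of the submodular greedy method can be reduced to this order and no further. The dependence on dimension is also determined, up to constants, for $\rho^{-1/2}\le d/k-1\le1$. We have not determined the optimal factor for each dimension outside that range. For unrestricted $\delta$, a gap remains between $k^{3/2-\varepsilon}$ and $O(k^2)$.

## Appendix

**Proof of Lemma 5.** Let $\ell$ be the least admissible number in $\{2,4,8,\dots\}$. It is found in $O(1+\log R)$ trials, and $\ell\le2\lambda$ for every admissible $\lambda$. Since $I+X/\ell\succeq\frac12(I+X/\lambda)$, it suffices to find $S$ with $|S|\le k$ and

$$
\Phi(S)\le4\operatorname{tr}\big((I+X/\ell)^{-1}M\big),
$$

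and then pad it to size $k$.

For $p\in[0,1]^n$, let $B$ contain each $i$ independently with probability $p_i$. A determinant is affine in the coefficient of each rank-one summand. Hence, for $z>0$ and real $s$,

$$
\mathbb E\big[z^{|B|}\det(A_B+sM)\big]
=\prod_i(1-p_i+zp_i)\,\det\Big(I+sM+\sum_i\frac{zp_i}{1-p_i+zp_i}\mathbf v_i\mathbf v_i^\top\Big). \tag{12}
$$

Set $p=a/\ell$, where $a$ is the given design. Following Dereziński, Liang and Mahoney (2020), let $T$ be the random set with $\Pr(T=S)\propto\Pr(B=S)\det A_S$. The logarithmic derivatives of (12) at $(z,s)=(1,0)$ give

$$
\mathbb E\,\Phi(T)=\operatorname{tr}\big((I+X/\ell)^{-1}M\big),
$$

$$
\mathbb E|T|=\sum_ip_i+\sum_ip_i(1-p_i)\,\mathbf v_i^\top(I+X/\ell)^{-1}\mathbf v_i\le k+\tfrac12 .
$$

The last inequality follows from (4).

Let $G$ be the Gram matrix of the $\mathbf v_i$. Put $D=\operatorname{diag}(p_i/(1-p_i))$ and $Q=D^{1/2}(I+G)D^{1/2}\succeq0$. Then $\Pr(T=S)\propto\det Q_{SS}$, so $\mathbb E z^{|T|}=\det(I+zQ)/\det(I+Q)$. Thus $|T|$ is distributed as a sum of independent Bernoulli variables.

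If such a sum has an integer mean, that mean is a median (Jogdeo & Samuels, 1968). Apply this to the sum of two independent copies of $|T|$, adding further Bernoulli variables to raise the mean to $2k+1$. It gives $\Pr(|T|\ge k+1)^2\le1/2$, so $\Pr(|T|\le k)>1/4$. As $\Phi\ge0$,

$$
\mathbb E\big[\Phi(T)\,\big|\,|T|\le k\big]\le4\,\mathbb E\,\Phi(T).
$$

This conditional expectation equals $U(p)/Z(p)$, where

$$
Z(p)=\mathbb E\big[\mathbf 1_{|B|\le k}\det A_B\big],\qquad
U(p)=\mathbb E\big[\mathbf 1_{|B|\le k}\,\Phi(B)\det A_B\big].
$$

Both functions are nonnegative and affine in each $p_i$, and $Z=0$ implies $U=0$. So one of the substitutions $p_i=0$ and $p_i=1$ keeps $Z$ positive without increasing $U/Z$. After $n$ substitutions, $p$ is the indicator of the required set.

Finally, the left side of (12) is a polynomial of degree at most $n$ in $z$ and at most $d$ in $s$. We can interpolate it in polynomial time by evaluating the right side. The values $Z(p)$ and $U(p)$ are the sums over $i\le k$ of its coefficients of $z^i$ and $z^is$, respectively. ∎

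**Proof of Lemma 6.** We take $C$ sufficiently large. The hypotheses imply $N\ge C^2\ln L$.

(F1). The Chernoff bound gives $\Pr(\|\mathbf g_l\|^2>3N)\le(3e^{-2})^{N/2}\le e^{-N/3}$. This event occurs for some $l$ with probability at most $L^{1-C^2/3}\le0.01$. Otherwise every perturbed vector has norm at most $\sqrt{3N}+1/10\le2\sqrt N$.

(F2). Let $\Sigma=\frac1L\sum_l\mathbf g_l\mathbf g_l^\top$. Then $\mathbb E\|\Sigma-I\|_F^2=(N^2+N)/L\le0.01$. By Markov's inequality, $\|\Sigma-I\|\le1/4$ except with probability $0.16$. The perturbation changes the singular values of $L^{-1/2}[\mathbf g_1\cdots\mathbf g_L]$ by at most $1/10$, so their squares remain in $[1/2,2]$.

(F3). Szarek (1991) proves that there are absolute constants $c_1,C_1>0$ with the following property. For an $f\times f$ standard Gaussian matrix and $1\le j\le f/2$, the $j$th smallest singular value exceeds $C_1j/\sqrt f$ with probability at most $C_1e^{-c_1j^2}$.

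There are at most $2^NL^N\le L^{2N}$ pairs $(F,J)$, and each has $j\le|F|/2$. The total failure probability is at most $C_1L^{(2-c_1C^2)N}\le0.01$. The perturbation changes each square submatrix by at most $1/\sqrt N$ in operator norm. Its $j$ smallest singular values are then at most $(C_1/\sqrt\eta+1)j/\sqrt N$. Squaring gives (F3).

The three failure probabilities sum to less than $1/4$. ∎

**Proof of Proposition 4.** Take $\hat\alpha=0$. The surrogate in Eqn. (6) of Hoi et al. is then a constant minus

$$
\Psi(S)=\sum_{\mathbf x\notin S}\Big(4\delta+\sum_{\mathbf x'\in S}(\mathbf x^\top\mathbf x')^2\Big)^{-1}.
$$

In $\mathbb R^3$, let $\mathbf u_1,\mathbf u_2,\mathbf u_3$ be unit vectors at angles of $120^\circ$ in the plane orthogonal to $\mathbf e_3$. Let $\mathbf u_4=(\mathbf u_1+\mathbf e_3)/\sqrt2$. The pool consists of $k/3$ mutually orthogonal copies of these four vectors, so $\Psi$ is additive over copies. As $\delta\to0$, its values on one copy tend to the following limits.

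| Selected | $\{1\}$ | $\{2\}$ | $\{4\}$ | $\{1,2\}$ | $\{1,4\}$ | $\{1,2,3\}$ | $\{1,2,4\}$ | all |
|---|---|---|---|---|---|---|---|---|
| $\Psi$ | 10 | 16 | 18 | 18/5 | 16/3 | 4/3 | 8/5 | 0 |

Indices 2 and 3 are symmetric, and $\Psi(\emptyset)\to\infty$. For small $\delta$, greedy therefore proceeds within each copy in the order $1,2,3,4$, up to this symmetry. The successive gains tend to $\infty$, $32/5$, $34/15$ and $4/3$, which are strictly decreasing. After $k$ steps it has selected $\{1,2,3\}$ in every copy.

This batch is orthogonal to each copy of $\mathbf e_3$. Since $k/n=3/4$, we have $\mathbf e_3^\top M\mathbf e_3\ge3\rho/8$, and so $\Phi(S)\ge k\rho/8$.

Now select $\{1,2,4\}$ in every copy instead. Because $\mathbf u_3=-\mathbf u_1-\mathbf u_2$, Eqn. (3) bounds the cost of one copy by $3+\frac34(1+1+2+1)=27/4$. Thus $\mathrm{OPT}\le9k/4$, and the ratio is at least $\rho/18$. ∎

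## References

Alimonti, P., & Kann, V. (2000). Some APX-completeness results for cubic graphs. *Theoretical Computer Science*, *237*, 123–134.

Allen-Zhu, Z., Li, Y., Singh, A., & Wang, Y. (2021). Near-optimal discrete optimization for experimental design: A regret minimization approach. *Mathematical Programming*, *186*, 439–478.

Ash, J. T., Goel, S., Krishnamurthy, A., & Kakade, S. (2021). Gone fishing: Neural active learning with Fisher embeddings. *NeurIPS 34*.

Bansal, N., & Xu, Y. (2026). Hardness of A/E-design under partition constraints. arXiv:2608.05468.

Bian, A. A., Buhmann, J. M., Krause, A., & Tschiatschek, S. (2017). Guarantees for greedy maximization of non-submodular functions with applications. *34th ICML*.

Chamon, L. F. O., & Ribeiro, A. (2017). Approximate supermodularity bounds for experimental design. *NIPS 30*.

Chaudhuri, K., Kakade, S., Netrapalli, P., & Sanghavi, S. (2015). Convergence rates of active learning for maximum likelihood estimation. *NIPS 28*.

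Chen, Y., & Biros, G. (2023). FIRAL: An active learning algorithm for multinomial logistic regression. *NeurIPS 36*.

Chlebík, M., & Chlebíková, J. (2006). Complexity of approximating bounded variants of optimization problems. *Theoretical Computer Science*, *354*, 320–338.

Dereziński, M., Khanna, R., & Mahoney, M. W. (2020). Improved guarantees and a multiple-descent curve for column subset selection and the Nyström method. *NeurIPS 33*.

Dereziński, M., Liang, F., & Mahoney, M. W. (2020). Bayesian experimental design using regularized determinantal point processes. *AISTATS*. arXiv:1906.04133.

Deshpande, A., & Rademacher, L. (2010). Efficient volume sampling for row/column subset selection. *51st FOCS*.

Hoi, S. C. H., Jin, R., Zhu, J., & Lyu, M. R. (2006). Batch mode active learning and its application to medical image classification. *23rd ICML*.

Jogdeo, K., & Samuels, S. M. (1968). Monotone convergence of binomial probabilities and a generalization of Ramanujan's equation. *Annals of Mathematical Statistics*, *39*, 1191–1195.

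Mussmann, S. (2026). The approximation ratio for the risk of myopic Bayesian active learning for linear regression. arXiv:2607.06642.

Nikolov, A., Singh, M., & Tantipongpipat, U. (2022). Proportional volume sampling and approximation algorithms for A-optimal design. *Mathematics of Operations Research*, *47*, 847–877.

Szarek, S. J. (1991). Condition numbers of random matrices. *Journal of Complexity*, *7*, 131–149.

Tantipongpipat, U. (2020). λ-regularized A-optimal design and its approximation by λ-regularized proportional volume sampling. arXiv:2006.11182.

Zhang, T., & Oles, F. J. (2000). A probability analysis on the value of unlabeled data for classification problems. *17th ICML* (pp. 1191–1198).
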